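# How Far Can Train–Test Interplay Go? The Optimal Structural Gap of Norm-Bounded Transductive GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2024) bound the test error of a transductive GCN using a structural term built from the *L-hop interplay* between train and test nodes, and they advise spreading the training nodes evenly. We determine how small the best training set can make a structural term that is valid for all bounded features. We consider $L$-layer ReLU GCNs with mean aggregation and weights of spectral norm at most one. The relevant quantity is the *structural gap*, the worst-case Wasserstein distance between train and test embeddings.

Fix the training fraction and a width of at least five, and let the graph size tend to infinity before $L$. On the cycle, **every** training set has gap $\Omega((\ln L/L)^{3/4})$. On **every** connected graph of bounded average degree, a split computed in linear time has gap $O((\ln L/L)^{3/4})$. The two bounds also match in the width and the training fraction. Maximizing interplay misses this optimum: on an infinite family of cycles, every balanced maximizer has gap $\Omega(L^{-1/2})$, and one has gap at least $1-4/\sqrt L$.

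## 1 Introduction

In transductive node classification, the position of the training nodes affects how well training loss predicts test loss. Ma et al. (2021) measure this through aggregated features, Su & Wu (2024) through graph distance, and Park et al. (2026) through optimal transport. Sun et al. (2024) give a PAC-Bayesian bound with two terms. The first vanishes as the training set grows. The second is proportional to $(1-2\mathcal I_L/d_{\max})^2$, where $\mathcal I_L$ is the $L$-hop interplay, and it sees the features only through a bound on their norm. Their Appendix C draws a design rule from it: choose training nodes that cover the graph evenly.

At fixed depth and bounded degree, $\mathcal I_L$ tends to zero as the graph grows, whatever the split. This leaves two questions. How small can a structural term be when both the analysis and the split are optimal? Does maximizing interplay find the optimal split? Table 1 summarizes our answers.

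**Table 1:** The cycle with half of its nodes labeled and fixed width $h\ge5$, as its length tends to infinity.

| Source | Split | Conclusion |
|---|---|---|
| Sun et al. (2024) | any | the factor $(1-2\mathcal I_L/d_{\max})^2$ tends to 1 |
| Park et al. (2026) | any | the spectral decay factor tends to 1 |
| Standard calculation (Section 4) | uniformly random | expected gap $\Omega(L^{-1/4})$ |
| Theorem 3 ($L$ odd, $L+1$ divides the length) | any interplay maximizer | gap $\Omega(L^{-1/2})$ |
| Theorem 1 | any | gap $\Omega((\ln L/L)^{3/4})$ |
| Theorem 2 | tour split | gap $O((\ln L/L)^{3/4})$ |

**Theory perspective.** No split looks balanced to all deep embeddings at once. On each stretch of the cycle, the features can be tuned so that the embeddings expose the irregularities of the split there. Counting the tunings that survive $L$ rounds of averaging gives the exact order, including the logarithm.

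**Technical perspective.** The optimal rate is reached by a split that is even at large scales and random at the smallest scale. We order the nodes along a tour of a spanning tree and sample within short consecutive groups.

We make three contributions.

**1) A lower bound for all splits.** It holds on the cycle, with identity weights.

**2) A matching split.** Its guarantee holds for nonlinear GCNs on all connected graphs, and requires neither a spectral gap nor a bound on the maximum degree. It matches the lower bound at bounded average degree.

**3) A separation from interplay.** On the cycles of Table 1, all interplay maximizers lose a power of $L$.

## 2 The Optimal Structural Term

### 2.1 Problem setup and preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ hides such constants.

**Graph and split.** Let $G=(V,E)$ be a connected simple graph with $N$ nodes. Write $\mathcal N[v]$ for the closed neighborhood of $v$, and put $d_v=|\mathcal N[v]|$ and $\bar d=\frac1N\sum_v d_v$. The training set $S$ has size $m\ge1$, and the test set is $U=V\setminus S$. The gap defined below is symmetric in $S$ and $U$, so we assume $p:=m/N\le1/2$. With $s(u,v)$ the graph distance, the interplay of Sun et al. is

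$$\mathcal I_L=\frac1{|S||U|}\sum_{u\in S,\,v\in U}\bigl(L+1-s(u,v)\bigr)_+ .$$

**Networks.** Let $(Pf)(v)=d_v^{-1}\sum_{u\in\mathcal N[v]}f(u)$. This is the normalization used in the proof of Sun et al. An *admissible* GCN of width $h$ is

$$H_0=X\in\mathbb R^{N\times h},\qquad H_l=\mathrm{ReLU}(PH_{l-1}W_l)\quad(1\le l\le L),$$

where each row of $X$ has Euclidean norm at most 1 and each $h\times h$ matrix $W_l$ has spectral norm at most 1. All rows $H_l(v)$ then lie in the unit ball.

**Definition 1 (Structural gap).**

$$\Delta_{L,h}(G,S)=\sup\Bigl|\frac1{|S|}\sum_{v\in S}\phi(H_L(v))-\frac1{|U|}\sum_{v\in U}\phi(H_L(v))\Bigr|.$$

*The supremum is over admissible features and weights, and over 1-Lipschitz readouts $\phi$.*

We may take $\phi(0)=0$. By Kantorovich duality, $\Delta$ is the largest possible 1-Wasserstein distance between the train and test embeddings. For feature norm $B_x$ and other weight norms, it scales by $B_x\prod_l\|W_l\|_2$.

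**Labels and losses.** Following Assumption 1 of Ma et al. (2021), we call the labels *smooth* if they are independent and $y_v$ has law $\eta(H_L^*(v))$. Here $H_L^*$ is an admissible GCN on the same features, and $\|\eta(a)-\eta(a')\|_1\le\|a-a'\|_2$.

An admissible classifier uses the first $K$ coordinates of $H_L$ as logits. As in Sun et al., the loss is the ramp $\min\{1,(1-\text{margin}/\gamma)_+\}$, with $\gamma=0$ denoting the 0–1 loss. We write $R_{S,\gamma}$ for the empirical training loss, and $r_{S,\gamma}$, $r_{U,\gamma}$ for the expected losses. Their structural term is an estimate of $r_{U,\gamma}-r_{S,\gamma}$.

### 2.2 Matching bounds on the structural gap

The first lemma, proved in Appendix B.1, identifies $\Delta$ as the best structural term, up to constants depending on $\gamma$ and a bounded change of width.

**Lemma 1 (Structural gap and generalization).**

*(a) For smooth labels and every admissible classifier of width $h$,*
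$$|r_{U,\gamma}-r_{S,\gamma}|\le\sqrt2\,(1+2/\gamma)\,\Delta_{L,2h}(G,S).$$

*(b) For $0<\gamma\le1/2$, there are features of width $h+1$, smooth binary labels and a constant admissible classifier such that, with probability at least $0.86$,*
$$r_{U,0}-R_{S,\gamma}\ge\tfrac13\Delta_{L,h}(G,S)-m^{-1/2}.$$

The rates depend on

$$k=p\sqrt{L/\bar d}.$$

On the cycle, this is the order of the average number of training nodes within one diffusion length.

**Theorem 1 (Lower bound for every split).** *There is a universal $k_0$ such that the following holds. Let $G$ be a cycle, $h\ge5$, $m\ge L^2$ and $k\ge k_0$. Then every training set of size $m$ satisfies*

$$\Delta_{L,h}(G,S)\ \ge\ c\,\min\Bigl\{\frac1k,\ \frac{\sqrt h\,(\ln k)^{3/4}}{k^{3/2}}\Bigr\}.$$

**Theorem 2 (Upper bound on every connected graph).** *Let $k\ge2$ and $\delta\in(0,1)$, and let $S$ be the tour split of Section 3. With probability at least $1-\delta$,*

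$$\Delta_{L,h}(G,S)\le C\min\Bigl\{\frac1k,\ \frac{\sqrt h\,(\ln(\bar dk))^{3/4}}{k^{3/2}}+\frac1k\sqrt{\frac{A+\ln(1/\delta)}m}\Bigr\},$$

*where $A=Lh^2\ln L+(Ck^2)^h$. If the readout is fixed before the split is drawn, the term $(Ck^2)^h$ can be omitted.*

Theorem 1 is proved in Appendix B.2. Four channels encode position, and the other channels steer the embeddings through a random readout. Theorem 2 is proved in Appendix B.3 in two steps: the outputs of a deep GCN vary slowly along the tour, and they have small metric entropy. Letting $N\to\infty$ in both theorems gives the main conclusion.

**Corollary 1 (The optimal structural term).** *Let $d_0\ge2$, $h\ge5$ and $0<p\le1/2$, and let $t=p\sqrt L$ be sufficiently large in terms of $d_0$. For all sufficiently large $N$,*

$$\max_G\ \min_{|S|=\lfloor pN\rfloor}\Delta_{L,h}(G,S)=\Theta\Bigl(\min\Bigl\{\frac1t,\ \frac{\sqrt h\,(\ln t)^{3/4}}{t^{3/2}}\Bigr\}\Bigr).$$

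*The maximum is over connected $N$-node graphs of average degree at most $d_0$, and the implied constants depend only on $d_0$. For fixed $p$ and $h$, the order is $(\ln L/L)^{3/4}$.*

**What Theorem 1 rules out.** Consider any high-probability bound of the form $r_{U,0}\le R_{S,\gamma}+o(1)+T(G,S)$, as $m\to\infty$, that is valid for all bounded features and smooth labels. By Lemma 1(b), at width at least six and $\gamma\le1/2$, no split of the cycle brings $T$ below the order in Theorem 1. The classifier in that lemma is constant. Enlarging the classifier class, for instance by adding a global workspace, therefore leaves the obstruction in place.

## 3 Attaining the Bound via the Tour Split

**Intuition.** A uniformly random split has density fluctuations that survive diffusion. A periodic split has none, but a readout can lock on to its pattern. Jittered sampling avoids both defects. To apply it on an arbitrary graph, we first put the nodes on a line.

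**Build the tour.** Take a rooted spanning tree of $G$. At each node $v$ with children $c_1,\dots,c_r$, replace the edges to the children by the path $v,c_1,\dots,c_r$. This gives a tree $\mathcal T$ on $V$. Let $w_0,\dots,w_{2N-2}$ be a depth-first walk around $\mathcal T$ from the root. Set $v_1=w_0$, and let $v_{i+1}$ be the deeper of $w_{2i-1}$ and $w_{2i}$. Each edge is crossed exactly once from odd to even depth, so $v_1,\dots,v_N$ lists every node once.

**Allocate the budget.** Put $b=\lceil1/p\rceil$. Cut the tour into consecutive groups $I_1,I_2,\dots$ with sizes in $[b,2b)$, and let $N_j=|I_1|+\dots+|I_j|$. Draw independent $\xi_j$ uniformly from $[0,1)$. Set $m_0=0$ and $m_j=\lfloor pN_j+\xi_j\rfloor$.

**Sample within groups.** Independently for each $j$, put a uniformly random subset of $I_j$ of size $m_j-m_{j-1}$ into $S$.

This is well defined. The integer $m_j-m_{j-1}$ differs from $p|I_j|$ by less than 2, while $1\le p|I_j|<3$ and $(1-p)|I_j|\ge1$. It therefore lies between 0 and $\min\{4,|I_j|\}$. The last $m_j$ equals $m$, so $|S|=m$. The construction takes $O(N+|E|)$ time and uses only $G$ and $m$.

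## 4 Comparison with Other Splits

**Splits of maximal interplay.** On suitable cycles these can be described exactly. The proof is in Appendix C.

**Theorem 3 (Maximal interplay is suboptimal).** *Let $L\ge39$ be odd and $h\ge4$. Let $G$ be a cycle whose length $N\ge2(L+1)$ is a multiple of $L+1$. Among training sets of size $N/2$:*

1. *the maximizers of $\mathcal I_L$ are exactly the $(L+1)$-periodic sets;*
2. *every maximizer has $\Delta_{L,h}\ge c/\sqrt L$;*
3. *some maximizer has $\Delta_{L,h}\ge1-4/\sqrt L$.*

At fixed width and large $N$, even the best maximizer thus loses a factor of order $L^{1/4}/(\ln L)^{3/4}$ to the tour split. Part 3 also shows that the embeddings on these graphs need not have collapsed. The small gap in Theorem 2 is due to the split.

**Uniformly random splits.** We record a standard calculation for comparison. On a cycle with $m=N/2$, let $\chi=2\cdot\mathbf 1_S-1$. The single feature $\mathbf 1[P^L\chi>0]$ gives the gap $\|P^L\chi\|_1/N$.

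For independent signs, Khintchine's inequality gives $\mathbb E|P^L\chi(v)|\ge c\|P^L(v,\cdot)\|_2\ge cL^{-1/4}$, because most of the mass of $P^L(v,\cdot)$ lies on $O(\sqrt L)$ nodes. A uniform balanced vector is obtained from independent signs by flipping at most $\sqrt N/2$ of them on average. Hence $\mathbb E\Delta\ge cL^{-1/4}-N^{-1/2}$.

## 5 Conclusion and Further Discussion

For norm-bounded GCNs of fixed width at least five, at a fixed training fraction, the best split has worst-case structural gap of order $(\ln L/L)^{3/4}$ over large connected graphs of bounded average degree. Even coverage combined with local randomness attains this order. Maximal interplay does not.

**Limitations.** The results concern guarantees that are uniform over features. Bounds or splits that use the actual features can do better, as can a random split evaluated on one fixed feature matrix. A small gap does not by itself imply high accuracy. The threshold $k_0$ is large, so the rate is asymptotic in depth, and we report no experiments. We do not prove sharpness in $\bar d$, or for widths below five.

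## A Related Works

**Structure-aware generalization.** Ma et al. (2021), Sun et al. (2024) and Su & Wu (2024) bound the test error for a given split and draw advice on choosing it. Park et al. (2026) are closest to Definition 1. They bound the Wasserstein distance between the embeddings of two node sets using the $L$-th power of the second largest eigenvalue modulus. Their normalization agrees with ours on regular graphs. To our knowledge, no earlier work determines the depth rate of the best split.

**Sampling on graphs.** Linderman & Steinerberger (2020), Vahidian et al. (2019), Cloninger & Mhaskar (2020) and Ding et al. (2024) select nodes to approximate averages of smooth graph signals or GNN embeddings. Theorem 2 treats an unweighted sample, uniformly over features, nonlinear networks and readouts, and comes with a matching lower bound.

**Borrowed ideas.**

- Random-sign bumps and the exponent $3/2$ come from randomized quadrature (Bakhvalov, 1959). Matching jittered sampling with a lower bound for all point sets is a theme of Beck (1987).
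- The alternating tour is Sekanina's (1960). Herbster et al. (2008) linearize graphs for prediction.
- Monotonicity of Dirichlet energy in GCNs appears in Cai & Wang (2020). Eigenvalue counts like Lemma 3(c) appear in Lyons & Oveis Gharan (2018).
- The potential in Lemma 4 is a Gaussian-smoothed Rényi entropy of order two. Its behavior under contractions is studied by Aishwarya et al. (2022) and Aishwarya & Li (2024).

## B Proofs in Section 2

Besides Hoeffding's inequality and standard covering estimates, we use one published result.

**Lemma 2 (Sudakov minoration for signs; Talagrand, 2021, Section 6.4).** *Let $t^1,\dots,t^M$ be vectors with $\|t^a\|_\infty\le1$ and $\|t^a-t^{a'}\|_2\ge\rho$ for $a\ne a'$. For independent uniform signs $\zeta_i$,*
$$\mathbb E\max_a\sum_i\zeta_it^a_i\ge c\min\{\rho\sqrt{\ln M},\ \rho^2\}.$$

For $f:V\to\mathbb R$, put $Z(f)=\sum_v(\mathbf 1_S(v)-p)f(v)$. The train average of $f$ minus its test average is $Z(f)/(m(1-p))$. Hence

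$$\frac1m\sup|Z(\phi\circ H_L)|\ \le\ \Delta_{L,h}\ \le\ \frac2m\sup|Z(\phi\circ H_L)|.\tag{1}$$

### B.1 Proof of Lemma 1

(a) Features $(X,X)/\sqrt2$ and block-diagonal weights give an admissible GCN with output $(H_L^*,H_L)/\sqrt2$. The margin is 2-Lipschitz in the logits, and the ramp is $1/\gamma$-Lipschitz with values in $[0,1]$. So the expected loss at $v$ is a $(1+2/\gamma)$-Lipschitz function of $(H_L^*(v),H_L(v))$. Extend it to $\mathbb R^{2h}$ with the same constant and apply Definition 1.

(b) Choose $X$, the weights and $\phi$, with $\phi(0)=0$, so that the test average exceeds the train average by at least $\frac{2\sqrt2}3\Delta_{L,h}$. Extend $\phi$ by projecting onto the unit ball, so that $|\phi|\le1$. Use features $(X,\mathbf 1)/\sqrt2$ and weights $\mathrm{diag}(W_l,1)$, which give $H_L^*=(H_L,\mathbf 1)/\sqrt2$. The labels with

$$\Pr(y_v=1)=\tfrac12+\tfrac1{2\sqrt2}\,\phi(H_L(v))$$

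are smooth. Using the constant channel, an admissible classifier outputs the logits $(0,1/\sqrt2)$ everywhere. Its ramp loss and its 0–1 loss both equal $\mathbf 1[y_v=1]$. Thus $r_{U,0}-r_{S,\gamma}\ge\Delta_{L,h}/3$. By Hoeffding's inequality, $R_{S,\gamma}\le r_{S,\gamma}+m^{-1/2}$ with probability at least $1-e^{-2}>0.86$. ∎

### B.2 Proof of Theorem 1

On the cycle, $\bar d=3$ and $k=p\sqrt{L/3}\le\sqrt L$. All estimates below assume $k\ge k_0$. On $\mathbb Z$, the operator $P$ multiplies $e^{\mathrm i\omega v}$ by $\lambda(\omega)=(1+2\cos\omega)/3$, and

$$e^{-\omega^2/2}\le\lambda(\omega)\le1\qquad(|\omega|\le1).\tag{2}$$

Set

$$n_1=\lceil\sqrt L\rceil,\quad n=n_1\lceil\ln k\rceil,\quad D=\bigl\lceil20\sqrt{L/\ln k}\,\bigr\rceil,\quad b=\lceil1/p\rceil,$$

$$g=\min\{h-4,\lfloor k/\ln k\rfloor\},\quad q=\lfloor D/(10gb)\rfloor,\quad J=\lfloor n/(3D)\rfloor.$$

Since $D/b\asymp k/\sqrt{\ln k}$, we have

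$$q\asymp\frac{k}{g\sqrt{\ln k}},\qquad J\asymp(\ln k)^{3/2},\qquad Jgq\asymp pn.\tag{3}$$

We use four *clock* channels and $g$ *code* channels. Any remaining channels are zero.

**Step 1: Sites without training nodes.** Number the cycle $0,\dots,N-1$ from an origin to be chosen. Cut it into $\lfloor N/n\rfloor$ blocks of length $n$ and a remainder. In each block use positions $0,\dots,n-1$, and put $u_a=\lceil n/3\rceil+aD$ for $0\le a<J$. The *centers* are the positions

$$u_a+(sg+j)b\qquad(0\le a<J,\ \ 0\le j<g,\ \ 0\le s<q).$$

Enumerate them as $w_i$, and let $j(i)$ be the value of $j$ for $w_i$. Distinct centers are at least $b$ apart, and those with index $a$ lie in $[u_a,u_a+D/10]$.

*Site* $i$ of a block consists of its nodes at distance less than $1/(8p)$ from $w_i$. It has at most $1/(2p)$ nodes and lies in $[n/4,3n/4]$. Call a site *free* if it contains no training node. Under a uniformly random origin, each site is free with probability at least $1/2$. Fix an origin for which at least half of all sites are free.

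A *patch* is the set of $q$ sites that share a block, an index $a$ and a channel $j$. Call it *good* if at least $q/4$ of its sites are free. At least a third of all patches are good.

**Step 2: The clock.** Identify $\mathbb R^4$ with $\mathbb C^2$ and give node $v$ the clock features $\frac14(e^{2\pi\mathrm iv/n_1},e^{2\pi\mathrm iv/n})$. On $\mathbb Z$, applying $P^L$ turns them into an $n$-periodic map $\kappa$. By (2), each complex coordinate is multiplied by a factor in $[e^{-2\pi^2},1]$.

Let $t$ be the distance from $u-v$ to $n\mathbb Z$. If $t\le n_1/2$, the first coordinates of $\kappa(u)$ and $\kappa(v)$ differ by at least $ct/\sqrt L$. Otherwise the second coordinates differ by at least $c/\ln k$. Both coordinates are $C/\sqrt L$-Lipschitz. So for a universal $c_1>0$,

$$c_1\min\{pt,1\}\le k\|\kappa(u)-\kappa(v)\|\le Cpt.\tag{4}$$

Define bumps on $\mathbb R^4$ by

$$\beta_i(y)=\bigl(1-8c_1^{-1}k\|y-\kappa(w_i)\|\bigr)_+ .$$

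By (4), their supports are disjoint, and $\beta_i(\kappa(v))>0$ only at positions of site $i$. Also $\beta_i(\kappa(v))\ge1/2$ when $|v-w_i|\le c/p$. Therefore

$$c\le\mu_i:=p\sum_{v\in\text{site }i}\beta_i(\kappa(v))\le\tfrac12.\tag{5}$$

**Step 3: Codes that survive diffusion.** Let

$$\psi(x)=\Bigl(\frac{\sin\pi x}{\pi x}\Bigr)^2=\int_{-1}^1(1-|s|)\cos(2\pi sx)\,ds.$$

This function is nonnegative and Lipschitz. It satisfies $\sum_{a\in\mathbb Z}\psi(x-a)=1$, and $\psi\ge3/4$ on $[0,1/10]$. For $\alpha\in[-k^{-3/4},k^{-3/4}]^J$, define on $\mathbb Z$

$$z_\alpha(v)=\sum_a\alpha_a\,\psi\Bigl(\frac{v-u_a}D\Bigr),\qquad 
x_\alpha(v)=\sum_a\alpha_a\int_{-1}^1(1-|s|)\,\frac{\cos(2\pi s(v-u_a)/D)}{\lambda(2\pi s/D)^{L}}\,ds.$$

Then $P^Lx_\alpha=z_\alpha$. By (2) and the choice of $D$,

$$\|x_\alpha\|_\infty\le Jk^{-3/4}e^{2\pi^2L/D^2}\le Jk^{-7/10}\le k^{-2/3}.\tag{6}$$

For $v$ in site $i$,

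$$|z_\alpha(v)-z_\alpha(w_i)|\le \frac{CJk^{-3/4}}{pD}\le\frac1{2k}.\tag{7}$$

For each block $B$ and channel $j$, choose a separate vector $\alpha^{B,j}$. Use $x_{\alpha^{B,j}}$ at positions $0,\dots,n-1$ as code feature $j$ on $B$. On the remainder, set the code features to zero.

Now add $1/4$ to every real clock coordinate and $k^{-2/3}$ to every code coordinate. The features become nonnegative, with squared row norm at most $(\sqrt2/4+1/2)^2+4k^{-1/3}\le1$. With $W_l=I$, the ReLUs act as the identity and $H_L=P^LX$. The offsets pass through unchanged, and we absorb them by translating the readout.

**Step 4: A random readout.** Let $\Lambda(x)=(1-|x|)_+$ and let $\zeta_{i,r}$ be independent uniform signs. For $y\in\mathbb R^4$ and $z\in\mathbb R^g$, put

$$\phi(y,z)=\frac{c_0}k\sum_i\beta_i(y)\sum_{r\in\mathbb Z}\zeta_{i,r}\,\Lambda(kz_{j(i)}-r).$$

Each inner sum is bounded by 1 and is $2k$-Lipschitz. The bumps are $Ck$-Lipschitz with disjoint supports. So for a small universal $c_0$, the readout is 1-Lipschitz and $|\phi|\le1/k$.

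Let $f=\phi\circ H_L$. Let $f^\circ(v)=\phi\bigl(\kappa(v),(z_{\alpha^{B,j}}(v))_j\bigr)$ on each block $B$, with $v$ read as a position, and let $f^\circ=0$ on the remainder.

At most $2L+n\le3L$ nodes lie in the remainder or can cross the edge $\{N-1,0\}$ within $L$ steps. On them, $|f-f^\circ|\le2/k$. At all other nodes the clock equals $\kappa$, so $f=f^\circ=0$ off the sites.

An $L$-step walk from a site ends outside its block with probability at most $2e^{-n^2/(32L)}\le2e^{-(\ln k)^2/32}$, by Hoeffding's inequality. With (6), this gives $|f-f^\circ|\le k^{-2}$ at the remaining site nodes. Since $\sum_v|\mathbf 1_S(v)-p|\le2m$ and $m\ge L^2\ge Lk^2$,

$$|Z(f)-Z(f^\circ)|\le2mk^{-2}+6L/k\le3mk^{-2}.\tag{8}$$

The main term splits over blocks and channels:

$$Z(f^\circ)=\frac{c_0}k\sum_{B,j}Y_{B,j}(\alpha^{B,j}),\qquad Y_{B,j}(\alpha)=\sum_{i:\,j(i)=j}\ \sum_r\zeta_{i,r}\,t^B_{i,r}(\alpha),\tag{9}$$

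$$t^B_{i,r}(\alpha)=\sum_{v\in\text{site }i\text{ of }B}(\mathbf 1_S(v)-p)\,\beta_i(\kappa(v))\,\Lambda(kz_\alpha(v)-r).$$

**Step 5: One block and one channel.** Suppose that $(B,j)$ has $J'$ good patches. We claim that

$$\mathbb E\sup_\alpha Y_{B,j}(\alpha)\ge cJ'\min\{\sqrt{q\ln k},\ q\}.\tag{10}$$

The left side is nonnegative, so assume $J'\ge1$. Keep exactly $\lceil q/4\rceil$ free sites in each good patch. By Jensen's inequality, deleting the terms of all other sites cannot increase the left side.

Say that $\alpha$ and $\alpha'$ *agree* at a kept site $i$ if $|z_\alpha(w_i)-z_{\alpha'}(w_i)|\le3/k$. Call them *close* if they agree at half of the kept sites or more. Fix $\alpha'$ and draw $\alpha$ uniformly from its cube.

Take $\tau$ kept sites in distinct patches, and condition on the coordinates of $\alpha$ outside these patches. The $\tau$ values $z_\alpha(w_i)$ are an affine function of the other $\tau$ coordinates. Its matrix is nonnegative, with diagonal entries at least $3/4$ and row sums at most 1. By Gershgorin's theorem, its determinant has modulus at least $2^{-\tau}$. The joint density of the values is therefore at most $k^{3\tau/4}$. Agreement at all $\tau$ sites has probability at most $(6k^{-1/4})^\tau$.

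Next pick one kept site uniformly from each good patch, independently of $\alpha$. If $\alpha$ and $\alpha'$ are close, the fraction of picked sites at which they agree has mean at least $1/2$. It is then at least $1/4$ with probability at least $1/3$. A union bound over subsets of patches gives

$$\Pr(\alpha\text{ is close to }\alpha')\le3\cdot2^{J'}(6k^{-1/4})^{J'/4}\le k^{-J'/20}.$$

Greedy selection now yields $M\ge k^{J'/20}$ vectors, no two of which are close.

At a free site, the numbers $t^B_{i,r}(\alpha)$ are nonpositive and sum over $r$ to $-\mu_i$. By (7), they vanish unless $|r-kz_\alpha(w_i)|<3/2$, so at most three are nonzero. If $\alpha$ and $\alpha'$ disagree at $i$, the two supports are disjoint, and

$$\sum_r\bigl(t^B_{i,r}(\alpha)-t^B_{i,r}(\alpha')\bigr)^2\ge\tfrac23\mu_i^2.$$

By (5), our $M$ coefficient vectors have sup norm at most 1 and pairwise squared distance at least $cJ'q$. Lemma 2 gives (10).

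**Step 6: Summation.** The vectors $\alpha^{B,j}$ can be optimized separately in (9). Different blocks share the signs, but we need only linearity of expectation. By Step 1 and (3), there are at least $cm/q$ good patches. Thus

$$\mathbb E\sup Z(f^\circ)\ge\frac{cm}k\min\Bigl\{1,\sqrt{\frac{\ln k}q}\Bigr\}\ge\frac{cm}k\min\Bigl\{1,\frac{\sqrt g\,(\ln k)^{3/4}}{\sqrt k}\Bigr\}.$$

Some choice of signs attains at least this value. Either $g=h-4\ge h/5$, or $g=\lfloor k/\ln k\rfloor$ and the last minimum equals 1. So we may replace $g$ by $h$ at the cost of a constant. The error (8) is negligible against $mk^{-3/2}$, and (1) completes the proof. ∎

### B.3 Proof of Theorem 2

Write $\|H\|_d^2=\sum_vd_v\|H(v)\|^2$, and let $\|f\|$ be the unweighted Euclidean norm. For the weighted inner product, $P$ is self-adjoint, with eigenvalues $\lambda_i\in[-1,1]$. Define

$$Q(f)=\sum_{i<N}\bigl(f(v_{i+1})-f(v_i)\bigr)^2,\qquad \mathcal E(H)=\|H\|_d^2-\|PH\|_d^2.$$

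Expanding squares gives

$$\mathcal E(H)=\sum_v\sum_{u\in\mathcal N[v]}\|H(u)-PH(v)\|^2=\sum_v\frac1{2d_v}\sum_{u,w\in\mathcal N[v]}\|H(u)-H(w)\|^2.\tag{11}$$

**Lemma 3 (Smoothness along the tour).**

*(a) $Q(f)\le24\,\mathcal E(f)$ for every $f:V\to\mathbb R$.*

*(b) Every $f=\phi\circ H_L$ in Definition 1 has $Q(f)\le24\bar dN/L=24pm/k^2$.*

*(c) For $\tau>0$, at most $1+10N\sqrt{\bar d\tau}$ eigenvalues satisfy $1-\lambda_i^2\le\tau$.*

*Proof.* (a) Consecutive tour nodes are at most three steps apart in the walk. These stretches share no step, and the walk crosses each edge twice. Hence $Q(f)\le6\sum_{uw\in\mathcal T}(f(u)-f(w))^2$. The path that replaced the star at $v$ lies in $\mathcal N[v]$, so its edges contribute at most $4\sum_{u\in\mathcal N[v]}(f(u)-Pf(v))^2$. Now use (11).

(b) By (11), applying one 1-Lipschitz map to all rows does not increase $\mathcal E$. By the spectral theorem, neither does applying $P$. So $\mathcal E(H_l)$ is nonincreasing in $l$. Moreover $\|H_{l+1}\|_d\le\|PH_l\|_d$, which gives $\mathcal E(H_l)\le\|H_l\|_d^2-\|H_{l+1}\|_d^2$. Summing over $l<L$ yields $L\,\mathcal E(f)\le\|X\|_d^2\le\bar dN$. Apply (a).

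(c) Give node $v$ the weight $1+d_v/\bar d$, so that the total weight is $2N$. Put $t=(25\bar d\tau)^{-1/2}$. Mark $v_1$, scan the tour, and mark the current node whenever the weight accumulated after the last mark exceeds $t$. There are at most $1+2N/t$ marks.

Each run of unmarked nodes follows a mark, has at most $t$ nodes, and has $\sum d_v\le\bar dt$. If $f$ vanishes on the marks, Cauchy–Schwarz along each run gives

$$\|f\|_d^2\le\bar dt^2Q(f)\le\frac{24}{25\tau}\,\mathcal E(f).$$

On the span of the eigenvectors in question, $\mathcal E(f)\le\tau\|f\|_d^2$. No nonzero element of this span vanishes on all marks, so its dimension is at most the number of marks. ∎

**Lemma 4 (Metric entropy of deep embeddings).** *Fix admissible weights and $0<\varepsilon\le1$, and let $R=4\sqrt{\bar d}/\varepsilon$. If $M$ admissible feature matrices have outputs at pairwise $\|\cdot\|_d$-distance at least $\varepsilon\sqrt N$, then*

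$$\ln M\le Ch\Bigl(\ln R+\frac mk(\ln R)^{3/2}\Bigr).$$

*Proof.* Assume $M\ge2$. For points $x^1,\dots,x^M$ of a Euclidean space and a positive definite operator $T$, put

$$\Gamma[T]=\frac1{M^2}\sum_{a,a'}e^{-\langle x^a-x^{a'},\,T(x^a-x^{a'})\rangle}=\mathbb E\Bigl|\frac1M\sum_ae^{\mathrm i\langle\xi,x^a\rangle}\Bigr|^2,$$

where $\xi$ is a centered Gaussian with covariance $2T$. If $T_0\preceq T_1$, a pointwise comparison of the two Gaussian densities gives

$$\Gamma[T_1]\ge\sqrt{\det T_0/\det T_1}\ \Gamma[T_0].\tag{12}$$

Let $\Gamma_l(s)$ be $\Gamma[sI]$ for the $M$ states at layer $l$, with the norm $\|\cdot\|_d$. Put $\theta=R^{-1/L}$, $T_0=s\theta^2I$ and $T_1=s\max(P^2,\theta^2)$. The maximum is taken spectrally, and $T_1$ acts on each of the $h$ columns.

The weights and the ReLU are nonexpansive, and $sP^2\preceq T_1$. So $\Gamma_{l+1}(s)$ is at least $\Gamma[T_1]$ evaluated at layer $l$. By (12), with $\ln_+=\max\{\ln,0\}$,

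$$\Gamma_{l+1}(s)\ge\exp\Bigl(-h\sum_i\ln_+\frac{|\lambda_i|}\theta\Bigr)\,\Gamma_l(s\theta^2).$$

Iterating gives

$$\Gamma_L(s)\ge e^{-h\Sigma}\,\Gamma_0(s/R^2),\qquad \Sigma=\sum_i\ln_+\bigl(R|\lambda_i|^L\bigr).$$

Take $s=\ln M/(\varepsilon^2N)$. Separation of the outputs gives $\Gamma_L(s)\le2/M$. The inputs have pairwise squared distance at most $4\bar dN$, so $\Gamma_0(s/R^2)\ge M^{-1/4}$. Hence $\frac34\ln M\le\ln2+h\Sigma$.

Each term of $\Sigma$ is at most $\ln R$, and it vanishes unless $1-\lambda_i^2\le2\ln R/L$. Lemma 3(c) and the identity $N\sqrt{\bar d/L}=m/k$ finish the proof. ∎

**Lemma 5 (The tour split).** *For every $f:V\to\mathbb R$ and $t>0$:*

*(a) $|Z(f)|\le5\sqrt{NQ(f)}$ always;*

*(b) $Z(f)^2\le9m\bigl(p\|f\|^2+2\|f\|\sqrt{Q(f)}\bigr)$ always;*

*(c) $\Pr\bigl(|Z(f)|>Ct\sqrt{Q(f)/p}\bigr)\le4e^{-t^2}$.*

*Proof.* (a) The partial sums of $\mathbf 1_S-p$ along the tour have modulus less than 1 at the ends of groups, and hence at most 5 everywhere. The full sum is zero. Sum by parts and apply Cauchy–Schwarz.

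(b) On each group, the maximum of $f^2$ is at most its average plus its total variation along the tour. A group has at least $1/p$ nodes, of which at most four are in $S$. Therefore

$$\sum_{v\in S}f(v)^2\le4\bigl(p\|f\|^2+2\|f\|\sqrt{Q(f)}\bigr).$$

Combine this with $|Z(f)|\le\sqrt m\,(\sum_Sf^2)^{1/2}+\sqrt{mp}\,\|f\|$.

(c) Let $\bar f_j$ be the average of $f$ on $I_j$. Let $o_j$ be its oscillation on $I_j\cup I_{j+1}$, where the group after the last is empty. Cauchy–Schwarz gives $\sum_jo_j^2\le8bQ(f)\le12Q(f)/p$. By summation by parts,

$$Z(f)=\sum_j\sum_{v\in S\cap I_j}\bigl(f(v)-\bar f_j\bigr)+\sum_{j\text{ not last}}(m_j-pN_j)(\bar f_j-\bar f_{j+1}).$$

Given all the $m_j$, the first sum has independent centered terms, the $j$-th bounded by $4o_j$. The second sum has independent centered terms bounded by $o_j$. Apply Hoeffding's inequality to each. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be the set of all $\phi\circ H_L$ in Definition 1, with $\phi(0)=0$. Lemmas 3(b) and 5(a) give $|Z(f)|\le Cm/k$ on $\mathcal F$. By (1), this is the first bound.

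For the second, put $\varepsilon=k^{-2}$ and note that $\bar dk^2\le L$. We discretize three things.

- **Weights.** An $(\varepsilon/L)$-net in spectral norm for all layers has at most $(3L/\varepsilon)^{Lh^2}$ elements. Rounding to it moves each output row by at most $\varepsilon$.
- **Readouts.** By the Kolmogorov–Tikhomirov bound, the readouts on the unit ball have a uniform $\varepsilon$-net of log-cardinality at most $(C/\varepsilon)^h$. This step is omitted for a fixed readout.
- **Features.** For each rounded choice of weights, a maximal separated family of outputs is an $\varepsilon\sqrt N$-net in $\|\cdot\|_d$, and hence in the unweighted norm. Lemma 4 bounds its size, with $\ln R\le C\ln(\bar dk)\le C\ln L$.

So $\mathcal F$ is covered by balls of radius $3\varepsilon\sqrt N$. Choosing one element of $\mathcal F$ in each ball that meets it gives a $6\varepsilon\sqrt N$-net $\mathcal F'\subseteq\mathcal F$ with

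$$\ln|\mathcal F'|\le C\Bigl(A+\frac{hm}k\bigl(\ln(\bar dk)\bigr)^{3/2}\Bigr).$$

This net does not depend on $S$. By Lemmas 3(b) and 5(c) and a union bound, with probability at least $1-\delta$,

$$\max_{f'\in\mathcal F'}|Z(f')|\le\frac{C\sqrt m}k\sqrt{\ln|\mathcal F'|+\ln(4/\delta)}.$$

For $f\in\mathcal F$ and a nearest $f'\in\mathcal F'$, we have $\|f-f'\|\le6\varepsilon\sqrt N$ and $Q(f-f')\le96pm/k^2$. Lemma 5(b) gives

$$|Z(f-f')|\le Cm\sqrt{\varepsilon^2+\varepsilon/k}\le Cmk^{-3/2}.$$

Add the last two displays and apply (1). ∎

## C Proof of Theorem 3

Put $\ell=L+1$.

(1) Two nodes at distance $s$ lie together in exactly $(\ell-s)_+$ of the $N$ windows of $\ell$ consecutive nodes. Hence

$$|S||U|\,\mathcal I_L=\sum_{\text{windows }I}|S\cap I|\,|U\cap I|\le N\ell^2/4.$$

Equality holds exactly when every window contains $\ell/2$ training nodes. For $|S|=N/2$, comparing consecutive windows shows that this is equivalent to $\ell$-periodicity. Such sets exist because $\ell$ is even and divides $N$.

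(2) Let $a=\lfloor\sqrt\ell\rfloor$. Use identity weights and the features $\frac14(e^{2\pi\mathrm iv/\ell},e^{2\pi\mathrm iav/\ell})$, with $1/4$ added to each real coordinate. These are admissible and nonnegative. Both frequencies are at most 1, so by (2) each wave is multiplied by a factor of at least $e^{-2\pi^2}$.

Suppose that $u-v$ is at distance $t\ge1$ from $\ell\mathbb Z$. If $t\le\ell/(2a)$, the second waves at $u$ and $v$ differ by at least $ca/\ell$. Otherwise the first waves differ by at least $c/a$. In both cases the embeddings are at least $c/\sqrt L$ apart.

By periodicity, a training node and a test node are never congruent modulo $\ell$. Take $\phi$ to be the distance to the set of training embeddings. It vanishes on $S$ and is at least $c/\sqrt L$ on $U$.

(3) Let $S$ and $U$ consist of alternating arcs of length $\ell/2$. Use the single feature $\mathbf 1_S$, identity weights and the coordinate readout. The gap is $1-2\nu$, where $\nu$ is the probability that an $L$-step walk from a uniform node ends on the other side of the split. A shift by $t$ changes the side of at most a fraction $2|t|/\ell$ of the nodes. The expected absolute displacement is at most $\sqrt L$. Thus $\nu\le2/\sqrt L$. ∎
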